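# High-accuracy feasibility: an exact memory threshold for time-varying oracles and a faster low-memory algorithm for time-consistent ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to find a point in a convex subset of the unit ball of $\mathbb R^d$ that contains an $\epsilon$-ball, given a separation oracle. Memory is counted between queries, and $L=\log_2(1/\epsilon)$. For large $d$ and $\epsilon\le e^{-d}$, Yu and Blanchard proved that $d^{1+\delta}L$ bits force $(dL)^{\tilde\Omega(d^{(1-\delta)/8})}$ queries. Their benchmark is the recursive cutting-plane method, which makes $(dL)^{O(d^{1-\delta})}$ queries to a time-consistent oracle. We prove two results on how far such tradeoffs extend.

First, for oracles that may vary with time, linear convergence has the exact memory threshold $\lfloor (d+1)^2/4\rfloor L$, up to lower-order terms, in every fixed dimension $d\ge2$. A deterministic ellipsoid method attains it. Any constant factor below it, even randomized algorithms need $\Omega(L^2/\log^2L)$ queries against an oblivious oracle.

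Second, for time-consistent oracles and $L\ge d^{(1-\delta)/2}\log_2 d$, we give a deterministic algorithm with $O(d^{1+\delta}L)$ bits and $(dL)^{O(d^{(1-\delta)/2})}$ queries. Hence, in the benchmark's own model, no lower bound can replace $1/8$ by a constant above $1/2$.

## 1 Introduction

In the *feasibility problem*, a learner must query a point of an unknown convex set $Q$ that lies in the unit ball of $\mathbb R^d$ and contains a ball of radius $\epsilon$. Each unsuccessful query is answered by a separating hyperplane. Write $L=\log_2(1/\epsilon)$. For small $\epsilon$, cutting-plane methods make the optimal $\Theta(dL)$ queries [NY83] and can be run with $O(d^2L)$ bits [BZJ23b]. Gradient descent needs only $O(dL)$ bits but makes $O(\epsilon^{-2})$ queries. Woodworth and Srebro [WS19] asked what is possible between these extremes.

**Tradeoffs at medium accuracy.** Marsden, Sharan, Sidford and Valiant [MSSV22] gave the first tradeoff for convex optimization. It was strengthened in [BZJ23a, CP23, MNS26]. For feasibility with $\epsilon\ge e^{-d^{o(1)}}$, Blanchard [Bla24] showed that low-memory algorithms need polynomially many queries in $1/\epsilon$.

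**The high-accuracy regime.** Blanchard, Zhang and Jaillet [BZJ23b] showed that $O(d^{1+\delta}L)$ bits and $(dL)^{O(d^{1-\delta})}$ queries suffice when the oracle repeats its answer on a repeated query. With linear memory, this beats gradient descent once $L\gtrsim d\log d$.

Yu and Blanchard [YB26] proved a lower bound of $(dL)^{\tilde\Omega(d^{(1-\delta)/8})}$ for large $d$ and $\epsilon\le e^{-d}$. Their oracle changes with time, and it is adaptive when the learner is randomized. Their construction covers memory up to $O(d^2L/\log^4d)$. This leaves two questions.

> *At exactly how much memory does the tradeoff begin? Is the exponent $d^{1-\delta}$ of recursive cutting planes the right target?*

**Our contribution.** We answer the first question, including the leading constant. Put
$$c_d:=\lfloor (d+1)^2/4\rfloor ,$$
and let $O_d(\cdot)$ hide factors polynomial in $d$.

**Theorem 1.** *Let $d\ge2$ and $\epsilon\le1/4$.*

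*(a) A deterministic algorithm with $c_dL+O_d(\log L)$ bits solves the feasibility problem in $O(d^2L)$ queries against every oracle, including adaptive ones.*

*(b) There is $\kappa=\kappa(d)\ge d^{-O(1)}$ with the following property. Let $0<\Delta\le c_dL$. For every randomized algorithm with at most $c_dL-\Delta$ bits, there is an instance with an oblivious time-varying oracle on which the algorithm succeeds within $\lfloor\kappa\Delta/\log L\rfloor^2$ queries with probability at most $1/3$.*

For fixed $d$ and time-varying oracles, the least memory compatible with $O(L)$ queries is therefore $c_dL\pm O(\sqrt L\log L)$. The exponent of $L$ jumps from $1$ to at least $2$ when the memory falls a constant factor below this value. The effect already appears in dimension three, where writing down the answer takes about $3L$ bits but linear convergence takes about $4L$.

For the second question, we show that the exponent of recursive cutting planes can be replaced by its square root, under the same assumption on the oracle.

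**Theorem 2.** *Let $d\ge2$, $\epsilon\le1/2$ and $P\in\{1,\dots,d\}$. A deterministic algorithm solves the feasibility problem against every time-consistent oracle with*
$$O\big((d+d^2/P^2)(L+P\log d)\big)\ \text{bits}\qquad\text{and}\qquad(dL)^{O(P)}\ \text{queries}.$$
*In particular, if $\delta\in[0,1]$ and $L\ge d^{(1-\delta)/2}\log d$, then $O(d^{1+\delta}L)$ bits and $(dL)^{O(d^{(1-\delta)/2})}$ queries suffice.*

With $O(dL)$ bits and $\sqrt d\log d\le L\le d^{O(1)}$, this improves the query bound for time-consistent oracles from $2^{O(d\log d)}$ to $2^{O(\sqrt d\log d)}$. The bound is $\epsilon^{-o(1)}$ as soon as $L\gg\sqrt d\log d$. For these oracles, linear-memory algorithms thus beat gradient descent well before the threshold $L\approx d\log d$ used in [YB26] to define high accuracy.

The two theorems concern different classes of oracles. We do not determine the best exponent for adaptive oracles far below the threshold, and we do not prove that Theorem 2 is optimal.

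**Problem setup.** Let $B_k$ be the closed unit ball of $\mathbb R^k$. The convex set $Q\subseteq B_d$ contains a ball $B(x^\star,\epsilon)$. On a query $x\in B_d$, the oracle returns `Success` if $x\in Q$. Otherwise it returns some $g$ with $\langle g,x'-x\rangle<0$ for all $x'\in Q$.

An *adaptive* oracle may use the whole history. An *oblivious* oracle fixes one separation map for each round in advance. A *time-consistent* oracle gives equal answers to equal queries.

We use the memory model of [MSSV22, YB26]. An $M$-bit algorithm computes each query from an $M$-bit state, and it updates the state from the answer. A randomized algorithm may use fresh coins in each round. Computation within a round is unrestricted. Our algorithms use this freedom, whereas [BZJ23b] also bounds the workspace within a round.

**Organization.** Section 2 explains the ideas. Section 3 gives the constructions and derives both theorems from intermediate statements, which are proved in Section 4.

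## 2 Technical overview

**Where the constant comes from.** The ellipsoid method needs its ellipsoid only up to a small relative distortion. At this resolution, the most expensive ellipsoids to describe are $\epsilon$-neighborhoods of flats. A flat of codimension $n$ has $n(d+1-n)$ parameters, each costing $L$ bits. The maximum over $n$ is $c_dL$.

**Forcing the learner to remember a flat.** We follow the two-layer idea of [YB26], in which an inner secret is revealed again during each outer phase, in rescaled coordinates. Our secret is the graph of an affine map $\mathbb R^m\to\mathbb R^n$ with $n(m+1)=c_d$. Each phase asks for a point of the graph near a fresh random input, and it reveals digits of the map only when the learner errs.

Suppose the learner often finishes a phase quickly. We run $m+1$ copies from the same memory state and always advance the copy that is furthest behind. Interpolating their queries recovers the whole map from the state and a few bits per query. The state must therefore hold almost all of the map.

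**Two known recursions.** For Theorem 2, the recursive task is to separate $x^\star$ from a ball lying in an affine subspace. Let $b\approx d/P$. The recursion of [BZJ23b] lowers the dimension by $b$ at each level and stores $b^2L$ bits per level. One can instead recurse on the radius, as in Chubanov's method [Chu12, BDJ12]. Shrinking the radius by $2^{-L/P}$ with a cutting-plane method takes $d^2L/P$ bits per level.

**Combining them.** We let each level call both recursions. The depth is still at most $2P$.

Calls of lower dimension produce approximate linear *equations* at precision $2^{-O(L/P)}$. These equations determine all but $b$ degrees of freedom. They are too large to store, so we regenerate them one at a time, using the replay idea of [BZJ23b]. Calls of smaller radius then drive a $b$-dimensional ellipsoid method on the remaining degrees of freedom, at the same low precision.

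Every stored matrix now has dimension $b$ and about $L/P$ bits per entry. This saves a factor $P$ over [BZJ23b].

**Notation.** Logarithms are base two unless written $\ln$. Norms are Euclidean or operator norms unless indicated. Letters such as $m,n,N,K$ are local to each construction. A real quantity that is a function of the stored bits costs no further memory. We also use the following fact: if $u\in B_k$ and $t\le2$, then $B(u,t)\cap B_k$ contains the ball of radius $t/2$ centered at $(1-t/2)u$.

## 3 Proof of the main results

### 3.1 A finite-state ellipsoid method

Rounding in the ellipsoid method is classical [GLS88]. We need a version with a sharp count of states.

**Lemma 1.** *Let $k\ge1$ and $\theta\in(0,1/2]$. There is a deterministic procedure with*
$$c_k\log(1/\theta)+O\big(k^2\log(2k)+k\log\log(2k/\theta)\big)$$
*bits of state that behaves as follows. At step $t$ it proposes a point $w_t\in B_k$, determined by its state, and receives an arbitrary $a_t\ne0$. It stops within $1+4k(k+1)\ln(1/\theta)$ steps. When it stops, the set*
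$$\{u\in B_k:\langle a_t,u-w_t\rangle\le0\text{ for all }t\}$$
*contains no ball of radius $\theta$.*

*Proof of Theorem 1(a).* Take $k=d$ and $\theta=\epsilon$, and query the proposed points. Every returned halfspace contains $Q$. Hence a query must succeed before the procedure stops. ∎

### 3.2 Construction of the hard instances

Let $m=\lfloor d/2\rfloor$ and $n=\lceil d/2\rceil$, so that $n(m+1)=c_d$. Rescale the problem to the ball of radius $4d^2$, with accuracy $\epsilon'=4d^2\epsilon$. Write points as $(y,z)\in\mathbb R^m\times\mathbb R^n$. Set
$$N=\Big\lfloor\frac{\kappa\Delta}{\log L}\Big\rfloor,\qquad K=\lceil2m(3L)^{m+1}\rceil,\qquad \omega=\frac{(dK)^{-m}}{2d},$$
$$s_i=(\omega/4)^{i-1},\qquad J=\lfloor\log(1/\epsilon')\rfloor .$$

Theorem 1(b) is trivial if $N=0$. So assume $N\ge1$, which gives $1\le\log L\le\kappa\Delta\le\kappa c_dL$. We have $\log(1/\omega)=O_d(\log L)$. For a sufficiently small inverse-polynomial $\kappa$, it follows that
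$$N\le L,\qquad J\ge L-O_d(1),\qquad \log(1/s_{N+1})=O_d(\kappa\Delta),\qquad \epsilon'\le2^{-J}\le s_{N+1}.\tag{3.1}$$

**The feasible set.** Draw $a\in[0,1)^n$ and $A\in[0,1)^{n\times m}$ with independent uniform entries, and let $\phi(y)=a+Ay$. Independently, draw $u_1,\dots,u_N$ uniformly from the grid $\{0,1/K,\dots,(K-1)/K\}^m$. Put
$$y_i=\sum_{j\le i}s_ju_j,\qquad x^\star=(y_N,\phi(y_N)),\qquad Q=B(x^\star,\epsilon').$$

**The tests.** Phase $i$ uses the coordinates $\xi_i(y)=(y-y_{i-1})/s_i$. In these coordinates,
$$\phi(y)=A_i\binom1{\xi_i(y)},\qquad\text{where }A_i=[\,\phi(y_{i-1})\ \ s_iA\,].$$
Note that $A_i$ does not depend on $u_i$. Let $A_i^{(j)}$ be $A_i$ with its entries rounded down to multiples of $2^{-j}$. The tests of phase $i$ are, in order:

1. the *position test* $\|\xi_i(y)-u_i\|_\infty\le\omega$;
2. for $j=0,\dots,J$, the *digit test* $\big\|z-A_i^{(j)}\binom1{\xi_i(y)}\big\|_\infty\le3d\,2^{-j}$.

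Each test is a list of linear inequalities in a fixed order.

**The oracle.** Phase $i\le N$ consists of rounds $(i-1)N+1,\dots,iN$. During this phase, the oracle returns the outward normal of the first violated inequality. A query that violates none is called an *escape*. On an escape, and after round $N^2$, the oracle returns `Success` if $x\in Q$ and returns $x-x^\star$ otherwise. This oracle is oblivious.

**Lemma 2.** *The set $Q$ lies in the ball of radius $4d^2$, and all its points pass every test. In particular, the oracle is valid.*

**Proposition 3.** *Suppose the algorithm has $M\le c_dL-\Delta$ bits. For each $i\le N$, the probability that its first escape occurs in phase $i$ is at most $1/(3L)$.*

*Proof of Theorem 1(b).* A successful query in the first $N^2$ rounds is an escape. So it occurs with probability at most $N/(3L)\le1/3$. By averaging, the same bound holds for some fixed choice of $\phi,u_1,\dots,u_N$. ∎

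### 3.3 Construction of the recursive algorithm

We return to the unit ball. Set
$$b=\lceil d/P\rceil,\qquad\rho=2^{-\lceil(L+1)/P\rceil},\qquad s=\log(d/\rho).$$
Then $\rho^P\le\epsilon/2$ and $L\le Ps=O(L+P\log d)$. A dyadic number is *short* if it has $O(s)$ bits and *long* if it has $O(Ps)$ bits.

**Definition 1 (Cells and cuts).** A *cell* of dimension $n$, center $c$ and radius $r$ is a set $\mathcal C=c+rUB_n$, where $U\in\mathbb R^{d\times n}$ has orthonormal columns. A nonzero vector $g$ has *margin* $\mu$ on $\mathcal C$ if
$$\langle g,x-x^\star\rangle\ge\mu\|g\|\qquad\text{for all }x\in\mathcal C.$$
Such a $g$ is a *$\mu$-cut* if its coordinates are long and $1/2\le\|g\|\le2$.

Section 4.4 fixes a number $Y$ with $1\le Y\le d^{O(1)}$. A *child* of $\mathcal C$ is a cell with center within $2Y$ of $c$ that has either dimension $n-b\ge1$ and radius $r$, or dimension $n$ and radius $\rho r$.

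**Proposition 4 (One level).** *Let $\mathcal C$ be a cell with $\|c\|\le4PY$ and $\rho^{P-1}\le r\le1$. Let $\mu\in[\epsilon/4,\epsilon/2]$. Suppose that each child has a fixed $\mu$-cut whose coordinates can be read one at a time. Then a deterministic procedure computes any requested coordinate of one fixed $(\mu-\frac{\epsilon}{8P})$-cut of $\mathcal C$. It uses $O((b^2+d)s)$ bits and $(ds)^{O(1)}$ reads. The child being read is a function of $(c,U,r)$ and the workspace.*

Put $R=8PY$ and $\nu=\epsilon/(80PR)$. All points of such a cell and of its children are within distance $R$ of $x^\star$. Suppose $G$ has margin $\mu'\in[2R\nu,1]$ on one of these cells and $\|g-G/\|G\|\|\le\nu$. Then on that cell
$$\langle g,x-x^\star\rangle\ge\mu'-R\nu\ge(\mu'-2R\nu)\|g\|.\tag{3.2}$$

*Proof of Theorem 2.* Apply Proposition 4 recursively, starting from the cell $B_d$. Cells of radius $\rho^P$ are leaves. Along any branch the dimension drops at most $P-1$ times and the radius drops at most $P$ times. So a branch has at most $2P$ cells, and all centers have norm at most $4PY$.

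At a leaf with $\|c\|\le1$, query $c$, halt on `Success`, and otherwise let $G$ be the answer. If $\|c\|>1$, let $G=c$. In both cases $\langle G,c-x^\star\rangle\ge\epsilon\|G\|$, so $G$ has margin $\epsilon/2$ on the leaf. Return the requested coordinate of $G/\|G\|$, rounded to accuracy $\nu/\sqrt d$. By (3.2), this defines an $(\frac\epsilon2-\frac{\epsilon}{8P})$-cut.

Time-consistency makes repeated calls at a leaf describe the same cut. By induction, every completed call at depth $e\le 2P-1$ describes a fixed cut of margin $\frac\epsilon4+\frac{e\epsilon}{8P}$. The root contains $x^\star$, so it has no cut of positive margin. Hence some query succeeds before the root call completes.

The state consists of at most $2P$ workspaces, which determine the current cell. Its size is $O((b^2+d)Ps)$. The number of queries is $(ds)^{O(P)}=(dL)^{O(P)}$. For the last claim of the theorem, take $P=\lceil d^{(1-\delta)/2}\rceil$. ∎

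## 4 Missing proofs for Section 3

### 4.1 Proof of Lemma 1

We use two standard facts [GLS88]. Half of an ellipsoid in $\mathbb R^k$ lies in an ellipsoid with at most $e^{-1/(2k+2)}$ times the original volume. By John's theorem, the minimum-volume ellipsoid containing a convex body lies inside the body after it is shrunk by a factor $k$. All dilations of ellipsoids are about their centers.

Let $\mathcal F$ be the family of ellipsoids with center in $B_k$ and semi-axes in $[\theta,k]$. Put $\alpha=1/(8k(k+1))$ and $\eta=\alpha/(15k)$.

**Encoding an ellipsoid.** Let $E\in\mathcal F$ have center $z$. After a permutation of the coordinates, Cholesky factorization with complete pivoting gives
$$E=\{x:q_E(x)\le1\},\qquad q_E(x)=\|D^{-1}U(x-z)\|.$$
Here $U$ is unit upper triangular with $|U_{ij}|\le1$, and $D$ is diagonal with $\theta\le D_1\le\dots\le D_k\le k$. We round in three steps.

1. Round each $D_i$ down to a power $\tilde D_i$ of $1+\eta$.
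2. Choose a strictly upper triangular $F$ with $|F_{ij}|\le\eta\tilde D_i/\tilde D_j$ such that $\tilde U=(I+F)U$ has $\tilde U_{ij}\in\eta(\tilde D_i/\tilde D_j)\mathbb Z$ for $i<j$. This can be done in increasing order of $j$, because $\tilde U_{ij}=U_{ij}+\sum_{i<l<j}F_{il}U_{lj}+F_{ij}$. Note that $|\tilde U_{ij}|\le2$.
3. Round $(\tilde Uz)_i$ to a nearest multiple $\tilde y_i$ of $\eta\tilde D_i$.

The *code* of $E$ consists of the permutation and $(\tilde D,\tilde U,\tilde y)$. We have
$$\tilde D^{-1}(\tilde Ux-\tilde y)=(I+\tilde D^{-1}F\tilde D)(\tilde D^{-1}D)\,D^{-1}U(x-z)+e,\qquad\|e\|\le\sqrt k\,\eta .$$
The product of the first two factors is within $3k\eta$ of $I$. So the norm of the left side differs from $q_E(x)$ by at most $3k\eta(1+q_E(x))$. If $E,E'\in\mathcal F$ have the same code, then $q_E(x)\le1$ implies
$$q_{E'}(x)\le\frac{1+9k\eta}{1-3k\eta}\le1+\alpha .$$
Thus $E\subseteq(1+\alpha)E'$, and symmetrically $E'\subseteq(1+\alpha)E$.

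**Counting codes.** There are $k!\,O(\eta^{-1}\log(2k/\theta))^k$ choices for the permutation and $\tilde D$. Put $\tilde D_{k+1}=k$ and regard $\tilde y$ as column $k+1$ of $\tilde U$. Entry $(i,j)$ then has at most $7\tilde D_j/(\eta\tilde D_i)$ possible values. Moreover,
$$\prod_{1\le i<j\le k+1}\frac{\tilde D_j}{\tilde D_i}=\prod_{i=1}^k\Big(\frac{\tilde D_{i+1}}{\tilde D_i}\Big)^{i(k+1-i)}\le\Big(\frac{2k}\theta\Big)^{c_k}.$$
This gives the stated number of bits.

**The procedure.** Fix one representative in $\mathcal F$ for each code, with $B_k$ representing its own code. The state is a representative $E$, initially $B_k$, and the proposal is its center.

Given the new halfspace, let $S$ be its intersection with $(1+\alpha)E\cap B_k$. Stop if $S$ contains no ball of radius $\theta$. Otherwise the minimum-volume ellipsoid containing $S$ belongs to $\mathcal F$ by John's theorem, and we move to its representative.

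By induction, $(1+\alpha)E$ contains every point of $B_k$ that satisfies all halfspaces so far. This proves the guarantee at stopping. Each move multiplies the volume of $E$ by at most $(1+\alpha)^{2k}e^{-1/(2k+2)}\le e^{-1/(4k+4)}$. Every member of $\mathcal F$ has volume at least $\theta^k\operatorname{vol}(B_k)$, which bounds the number of steps. ∎

### 4.2 Validity and hardness of the construction

*Proof of Lemma 2.* We have $y_N\in[0,2]^m$ and $\phi(y_N)\in[0,d+1]^n$. Since $\epsilon'\le1$, the first claim follows.

Let $(y,z)\in Q$. By (3.1),
$$\|\xi_i(y)-u_i\|_\infty\le\sum_{j\ge1}(\omega/4)^j+\epsilon'/s_i\le\omega .$$
At $x^\star$, the left side of digit test $j$ is at most $(1+2m)2^{-j}\le(d+1)2^{-j}$. The entries in the last $m$ columns of $A_i^{(j)}$ lie in $[0,s_i]$. Hence moving from $x^\star$ to $(y,z)$ adds at most $(m+1)\epsilon'\le d\,2^{-j}$. The total is at most $3d\,2^{-j}$. ∎

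*Proof of Proposition 3.* Let $p$ be the probability in question. Condition on $\phi$, on $u_1,\dots,u_{i-1}$, and on the coins used before phase $i$. These determine whether an escape has already occurred. If none has, they also determine the state at the start of phase $i$.

From this state, run $m+1$ copies of phase $i$ with independent coins and independent choices $u^0,\dots,u^m$ of $u_i$. Stop each copy at its first escape. By Jensen's inequality, with probability at least $p^{m+1}$ there is no earlier escape and all copies escape.

Let $X_0$ be the matrix with columns $\binom1{u^l}$. Its determinant is a nonzero polynomial of degree $m$ in the grid coordinates. By the Schwartz–Zippel lemma, it vanishes with probability at most $m/K$. If it does not vanish, then $|\det X_0|\ge K^{-m}$ and $\|X_0\|\le d$, so $\sigma_{\min}(X_0)\ge2d\omega$.

Now fix $u_1,\dots,u_{i-1}$, all coins, and points $u^0,\dots,u^m$ with $\det X_0\ne0$. Only $\phi$ remains random.

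**Claim.** *If all copies escape from some common state, then $A_i^{(J)}$ has a description of $M+O_d(N\log L)$ bits.*

The description starts with that state and with $A_i^{(0)}$. Suppose the decoder knows $A_i^{(j)}$ for some $j<J$. It can then answer every query that fails the position test or a digit test of index at most $j$. It advances each copy until the pending query passes all these tests. This happens no later than that copy's escape.

Let $j'>j$ be the least index of a digit test failed by a pending query, with $j'=J+1$ if there is none. Write the pending queries as $(y^l,z^l)$. Let $X$ have columns $\binom1{\xi_i(y^l)}$ and let $Z$ have columns $z^l$.

The position tests give $\|X-X_0\|\le d\omega$, so $\sigma_{\min}(X)\ge d\omega$. All pending queries pass digit test $j'-1$. Hence every entry of $ZX^{-1}-A_i^{(j'-1)}$ is at most $6d\,2^{-j'}/\omega$ in absolute value.

Given $j'$, each entry of $A_i^{(\min(j',J))}$ therefore has only $O(d/\omega)$ possible values. We append $j'$ and these choices to the description, at a cost of $O_d(\log L)$ bits. If $j'\ge J$, we are done. Otherwise the decoder can advance at least one copy by one query. So there are at most $(m+1)N+1$ such steps, which proves the claim.

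Any given value of $A_i^{(J)}$ has probability at most $(2^{-J}/s_i)^{nm}\,2^{-Jn}$, as one sees by revealing $A$ first and then $a$. By (3.1), this is at most $2^{-c_dL+O_d(\kappa\Delta)}$. Summing over descriptions gives, for small $\kappa$,
$$p^{m+1}\le\frac mK+2^{-\Delta+O_d(\kappa\Delta)}\le\frac mK+L^{-1/(2\kappa)}\le(3L)^{-(m+1)}.\qquad∎$$

### 4.3 Two tools for the algorithm

The first tool computes an accuracy certificate, in the sense of [NOR10], in small memory.

**Lemma 5.** *Let $\theta\in(0,1/2]$. Suppose a deterministic subroutine maps each $w\in B_k$ to a vector $a(w)$ of norm at most $2$, with $O(\log(2k/\theta))$ bits per coordinate. Using $O(k^2\log(2k/\theta))$ bits and polynomially many calls in $k$ and $\log(1/\theta)$, one can enumerate $N=O(k^2\log(1/\theta))$ pairs $(w_t,\lambda_t)\in B_k\times[0,5]$ such that*
$$\sum_t\lambda_t\ge\frac\theta4,\qquad\sum_t\lambda_t\langle a(w_t),u-w_t\rangle\ge-\theta\sum_t\lambda_t\quad\text{for all }u\in B_k .$$
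*Each pair is an exact function of the workspace at the time it is listed.*

*Proof.* Run Lemma 1 with radius $\theta/16$ and answers $a(w_t)$. If some answer is zero, list that point alone with weight $1$.

Otherwise put $h_t(u)=\langle a(w_t),u-w_t\rangle$. Every $u\in B_k$ has $h_t(u)\ge-\theta/4$ for some $t$, since otherwise $B(u,\theta/8)\cap B_k$ would satisfy all the halfspaces. The list $h_1,\dots,h_N$ can be regenerated by repeating the run. Define
$$\lambda_t(z)=\max\{h_t(z)+\theta/2,\,0\},\qquad f(z)=\tfrac12\sum_t\lambda_t(z)^2 .$$
The function $f$ is convex. Its gradient $\sum_t\lambda_t(z)a(w_t)$ is $4N$-Lipschitz. On $B_k$ we have $\lambda_t\le5$, $\sum_t\lambda_t\ge\theta/4$ and $\|\nabla f\|\le10N$.

It suffices to find $z\in B_k$ whose *gap* $\max_{u\in B_k}\langle\nabla f(z),z-u\rangle$ is at most $\theta^2/8$. Indeed, with $\lambda_t=\lambda_t(z)$ we then have
$$\sum_t\lambda_th_t(u)\ge\sum_t\lambda_th_t(z)-\frac{\theta^2}8\ge-\theta\sum_t\lambda_t .$$

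Put $\zeta=\theta^2/32$ and $\Gamma=\zeta^2/(32N)$. Run a second copy of Lemma 1 with radius $\Gamma/(44N)$. At each proposal $z$, use one pass over the list to compute a vector $\tilde\nabla$ within $\Gamma/4$ of $\nabla f(z)$. Accept $z$ if the gap computed from $\tilde\nabla$ is at most $2\zeta$. Otherwise answer with $\tilde\nabla$.

An accepted point has gap at most $3\zeta\le\theta^2/8$. A rejected point has gap at least $\zeta$. In that case, moving a fraction $\zeta/(16N)$ of the way towards the maximizing $u$ lowers $f$ by at least $\Gamma$. So a minimizer $z^\star$ of $f$ on $B_k$ satisfies $\langle\tilde\nabla,z-z^\star\rangle\ge\Gamma/2$. Since $\|\tilde\nabla\|\le11N$, every halfspace contains $B(z^\star,\Gamma/(22N))\cap B_k$. By Lemma 1, some point must be accepted.

Keep the state that determines this point, and regenerate the list. ∎

The second tool is a well-conditioned real analogue of the rank-preserving families of [GR08]. Put $\gamma=1/(16d^3)$ and $m=\lfloor d^2\log(3/\gamma)\rfloor+1$.

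**Lemma 6.** *For $b<n\le d$, there are matrices $W_1,\dots,W_m\in\mathbb R^{n\times b}$ with orthonormal columns such that every $Z\in\mathbb R^{n\times b}$ with orthonormal columns has $\sigma_{\min}(Z^\top W_i)\ge\gamma$ for some $i$.*

*Proof.* Fix $Z$. Let $W$ be an orthonormal basis for the columns of a standard Gaussian matrix $X\in\mathbb R^{n\times b}$. Then $\sigma_{\min}(Z^\top W)\ge\sigma_{\min}(Z^\top X)/\|X\|$.

The distance of each column of $Z^\top X$ from the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $3/4$, all these distances exceed $1/(4b)$, and then $\sigma_{\min}(Z^\top X)\ge1/(4b^{3/2})$. By Markov's inequality, $\|X\|_F\le2d$ with probability at least $3/4$. Hence $\sigma_{\min}(Z^\top W)\ge2\gamma$ with probability at least $1/2$.

The possible matrices $Z$ have a $\gamma$-net in operator norm of size at most $(3/\gamma)^{d^2}<2^m$. Take $m$ independent copies of $W$ and apply a union bound over the net. ∎

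We fix one such family for each $n$ as part of the algorithm.

### 4.4 One level of the recursion: Proof of Proposition 4

Set
$$K=4m+1,\quad\sigma_0=\frac{\gamma^2}9,\quad q=\Big\lceil\frac{K\ln(8d)}{\sigma_0^2}\Big\rceil,\quad\sigma=\sqrt{\frac K{2q}},\quad Y=\frac{\sqrt K}\sigma,\quad\tau=\frac\rho{16Y}.$$
Let $\theta=(\rho/d)^{C_0}$, where $C_0$ is a large absolute constant. Then
$$\theta\le\sigma\rho/24\qquad\text{and}\qquad3N\theta\le\tau,\tag{4.1}$$
where $N$ bounds the length of the list in Lemma 5 for $k\le b$. Each use of that lemma takes $O(b^2s)$ bits.

Say that $G\in\mathbb R^d$ *certifies* an affine function $h$ on $\mathbb R^n$ if
$$\langle G,c+rUv-x^\star\rangle\ge\mu\|G\|+r\,h(v)\qquad\text{for all }v\in B_n .$$
This relation is preserved by nonnegative combinations of pairs $(G,h)$, and by lowering $h$ on $B_n$. If $h>0$ on $B_n$, then $G\ne0$ and $G$ has margin $\mu$ on $\mathcal C$. Our aim is to certify a positive function.

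**Reading a child.** Each child that we use comes with a matrix $V$ with orthonormal columns, such that every point of $\mathcal C$ differs from a point of the child by a vector in the range of $V$. Let $g$ be the child's cut and let $p=V^\top g$. Working on one coordinate of $p$ at a time, compute a long number $\pi\in[\|p\|,\|p\|+\nu]$.

If $\pi\le2\nu$, then $g$ already has margin $\mu-8R\nu$ on $\mathcal C$. In this case we set $G=g$ and go directly to Step 4.

Otherwise $\hat p=p/\pi$ has norm in $[1/2,1]$. We can store a short approximation of $\hat p$ to any accuracy $2^{-O(s)}$. Computing it requires only $O(1)$ long numbers at a time.

**Step 1: approximate equations.** Assume $n>b$ in Steps 1 and 2, and fix $i\le m$. Let the columns of $W_i^\perp$ complete those of $W_i$ to an orthonormal basis. For $w\in B_b$, read the child
$$c+rUW_iw+rUW_i^\perp B_{n-b},\qquad\text{with }V=UW_i .$$
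Each point $c+rUv\in\mathcal C$ equals a point of this child plus $rV(W_i^\top v-w)$. Thus $g/\pi$ certifies $\langle\hat p,W_i^\top v-w\rangle$. Let $a(w)$ be a short vector within $\theta$ of $\hat p$. Then $g/\pi$ certifies $\langle a(w),W_i^\top v-w\rangle-2\theta$.

Apply Lemma 5 to this subroutine, and let $t_*$ be the first index of largest weight. Define
$$e_i(v)=\langle a(w_{t_*}),W_i^\top v-w_{t_*}\rangle,\qquad G_i^+=\frac{g_{t_*}}{\pi_{t_*}},\qquad G_i^-=\sum_{t\ne t_*}\frac{\lambda_t}{\lambda_{t_*}}\frac{g_t}{\pi_t}.$$
Dividing the inequality of Lemma 5 by $\lambda_{t_*}$ and using (4.1), we find that
$$G_i^+\text{ certifies }e_i-\tau,\qquad G_i^-\text{ certifies }-e_i-\tau.\tag{4.2}$$

Write $e_i(v)=\langle\alpha_i,v\rangle-\beta_i$. The vector $\alpha_i$ lies in the range of $W_i$, and $1/4\le\|\alpha_i\|\le2$ and $|\beta_i|\le2$. Let $A$ be the matrix with rows $\alpha_i^\top$. We never store $A$ or $\beta$. Whenever row $i$ is needed, we repeat Step 1.

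**Step 2: a well-conditioned system.** We claim that for some $i$, the matrix $\Phi=W_i^\top$ satisfies
$$H:=A^\top A+\Phi^\top\Phi\succeq\sigma_0^2I .$$

Let the columns of $Z$ be orthonormal eigenvectors for the $b$ smallest eigenvalues of $A^\top A$, and take $i$ from Lemma 6. Then $\|AZ\|\ge\|Z^\top\alpha_i\|\ge\gamma/4$. So all the remaining eigenvalues are at least $(\gamma/4)^2$. Split a vector as $v=v_Z+v_\perp$, along the range of $Z$ and its orthogonal complement. Then
$$\|Av\|\ge\tfrac\gamma4\|v_\perp\|,\qquad\|\Phi v\|\ge\gamma\|v_Z\|-\|v_\perp\|.$$
Hence $\|v\|\le8\gamma^{-2}\|Av\|+\gamma^{-1}\|\Phi v\|\le9\gamma^{-2}\sqrt{v^\top Hv}$, which proves the claim.

For every choice of $i$ we have $H\preceq KI$, so $T=I-H/K$ satisfies $0\preceq T\preceq I$. We can multiply a short vector by $T$, to any accuracy $2^{-O(s)}$, by regenerating the rows of $A$ one at a time. Since $\|T\|\le1$, rounding errors only add over repeated multiplications.

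Estimate $\|T^q\|_F$ column by column to within $1/8$, and keep the first $i$ whose estimate is at most $1/4$. The index from the claim qualifies, because it has $\|T^q\|_F\le1/8$. For the index we keep,
$$1-q\lambda_{\min}(H)/K\le\|T^q\|\le1/2,$$
and therefore
$$\sigma^2I\preceq H\preceq KI.\tag{4.3}$$
Systems in $H$ can now be solved to any accuracy $2^{-O(s)}$ from $O(qs)$ terms of the series $H^{-1}=K^{-1}\sum_jT^j$. This uses $O(1)$ short vectors.

If $n\le b$, skip Steps 1 and 2. Use no equations and take $\Phi=H=I_n$, so that (4.3) still holds. In both cases $\Phi$ has $k=\min(n,b)$ orthonormal rows.

**Step 3: the remaining directions.** For $w\in B_k$, let
$$\bar y=H^{-1}(A^\top\beta+\Phi^\top w).$$
This is the least-squares solution of $Ay=\beta$, $\Phi y=w$. The right side has norm at most $\sqrt K$, so $\|\bar y\|\le Y$ by (4.3). Compute a short vector $y$ within $\tau$ of $\bar y$, and read the child
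$$c+rUy+\rho rUB_n,\qquad\text{with }V=U.$$
This child contains the point $c+rU(y-\rho p/\|p\|)$. So $g/\pi$ certifies $\langle\hat p,v-y\rangle+\rho/2$.

Compute a short vector $z$ with $\|Hz-\hat p\|\le\tau$. By (4.3),
$$\|Az\|^2+\|\Phi z\|^2=z^\top Hz\le4/\sigma^2 .$$
In particular, $\|Az\|_1\le Y$. The definition of $\bar y$ gives the identity
$$\langle Hz,v-\bar y\rangle=\sum_i(Az)_i\,e_i(v)+\langle\Phi z,\Phi v-w\rangle .$$
On $B_n$, the left side differs from $\langle\hat p,v-y\rangle$ by at most $(Y+2)\tau$. We cancel the sum using (4.2), at a further loss of at most $Y\tau$. The total loss is at most $4Y\tau=\rho/4$. Therefore
$$G_w=\frac g\pi+\sum_{i:(Az)_i>0}(Az)_i\,G_i^-+\sum_{i:(Az)_i<0}|(Az)_i|\,G_i^+$$
certifies $\langle\Phi z,\Phi v-w\rangle+\rho/4$.

Round $\sigma\Phi z$ towards zero to a short vector $a(w)$ within distance $\theta$. Then $\|a(w)\|\le2$, and $\sigma G_w$ certifies
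$$\langle a(w),\Phi v-w\rangle+\sigma\rho/4-2\theta .$$
Apply Lemma 5 to this subroutine, and put $G=\sigma\sum_t\lambda_tG_{w_t}$. Since $\Phi v\in B_k$, the vector $G$ certifies the constant
$$(\sigma\rho/4-3\theta)\sum_t\lambda_t\ge\sigma\rho\theta/32>0 .$$
So $G$ has margin $\mu$ on $\mathcal C$. Taking $v=0$ also gives
$$\|G\|\ge\frac{r\sigma\rho\theta}{32R}\ge2^{-O(Ps)}.\tag{4.4}$$

**Step 4: the output.** The vector $G$ is a combination of $(ds)^{O(1)}$ cuts of children, with coefficients at most $2^{O(Ps)}$. Repeating the steps above enumerates its terms. Each coefficient is an exact function of the workspace when its term appears. So one long accumulator gives any coordinate of $G$ to any accuracy $2^{-O(Ps)}$.

First estimate $\|G\|$ by looping over the coordinates. Then output the requested coordinate of $G/\|G\|$ to within $\nu/\sqrt d$. Long numbers suffice for this by (4.4), or by $\|G\|\ge1/2$ after an early exit. The requested index is used only in this last operation, so all requests describe the same vector. By (3.2), that vector is a cut of margin at least $\mu-10R\nu=\mu-\epsilon/(8P)$.

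**Resources.** At any time the procedure holds $O(1)$ workspaces of Lemma 5, $O(1)$ short vectors of dimension at most $d$, and $O(1)$ long numbers and counters. Since $P\le d$, this is $O((b^2+d)s)$ bits. Its loops are nested to constant depth, and each has length $(ds)^{O(1)}$. This proves Proposition 4. ∎

### Statement on the use of AI

This paper, including its proofs, was written by an AI model.
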